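# A Short Proof for Efficient $k$-Support Matrix Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lai, Pan, Lu, Tang and Yan showed that the proximity operator of the squared $k$-support norm of a $d\times n$ matrix has an explicit three-part form and can be computed in $O((nd+k)\log(nd))$ time. This note proves their theorem directly from the convex hull definition of the norm. The solution is determined by two indices subject to four inequalities. We observe that a known pooling loop preserves two of these inequalities and stops exactly when the other two hold. An averaging argument and the Cauchy–Schwarz inequality then give optimality. The proof uses no duality theorem, Lagrange multiplier, isotonic regression or root finding, and it covers ties and zero entries.

**Keywords:** $k$-support norm, proximity operator, matrix pursuit, elementary proof.

## 1 Introduction

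The subject of this note is the problem

$$\min_{w\in\mathbb R^N} F(w),\qquad F(w)=\frac{\beta}{2}\|w-v\|_2^2+\frac12\big(\|w\|_k^{sp}\big)^2, \tag{1}$$

where $\beta>0$, $v\in\mathbb R^N$ and $k\in\{1,\dots,N\}$. The $k$-support norm $\|\cdot\|_k^{sp}$ of [1] has the unit ball

$$C_k=\operatorname{conv}\{w:\ \|w\|_0\le k,\ \|w\|_2\le 1\}. \tag{2}$$

Every proximal gradient step in $k$-support matrix pursuit [6] is an instance of (1), with $N=nd$ and the columns of the matrix stacked into $w$.

Three kinds of argument have been used to solve (1). Table 1 compares their ingredients with those needed here.

**Table 1.** Ingredients of the proofs, starting from (2).

| | **Index search** [1,6] | **Variational** [9] | **Dual pooling** [7,8,11] | **This note** |
|---|---|---|---|---|
| **Preparation** | Formula for the norm, by conjugacy and rearrangement | Infimum of quadratics, by conjugacy and minimax | Conjugate function, Moreau decomposition | Averaging of sparse vectors |
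| **Optimality** | Subgradient conditions | Lagrange multiplier, limit of box norms | Reduction to isotonic regression | Cauchy–Schwarz |
| **Search** | Bisection inside a scan | Breakpoint search, interpolation | Correctness of isotonic pooling | One loop invariant |

Index search began with Argyriou *et al.* [1], who expressed the solution through two indices found in $O(N(k+\log N))$ time. Lai *et al.* [6] lowered this to $O((N+k)\log N)$ by bisecting on one index. However, the argument starts from a formula for the norm that is obtained by solving another ordered optimization problem, and the bisection needs its own lemmas.

The variational method of McDonald *et al.* [9] reduces (1) to one piecewise linear equation and takes $O(N\log N)$ time. Beck and Refael [2] reach expected linear time by a one-dimensional search. However, the short final calculation in [9] rests on a representation of the norm that is proved by conjugacy and a minimax theorem.

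Dual pooling applies the pool adjacent violators algorithm to the conjugate problem [8,11]; see also [4] for a treatment through convex envelopes. The closest work is that of Liu and Lodi [7], who noted that it is enough to grow one block from position $k$. However, this route passes through a dual problem and an isotonic problem before returning to (1).

The contributions of this note are the following.

1) We show that growing one block produces the index conditions of [1,6] directly, because an average of two numbers lies between them. This one observation gives both the existence of the indices and the running time.

2) We verify optimality from (2) without solving any auxiliary optimization problem. The only outside facts needed are the Cauchy–Schwarz inequality, sorting in $O(N\log N)$ time, and the fact that a polytope is the convex hull of its vertices.

The contribution is the shorter argument, and no new algorithm or complexity bound is claimed. Algorithm 1 is the procedure of [7] specialized to (1), and the residual $\beta(v-w)$ already serves as a certificate in [1]. The decomposition into sparse vectors is classical and appears in compressed sensing in [3,10]. Kim *et al.* [5] use a closely related majorization argument to evaluate the $k$-support norm.

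## 2 The $k$-Support Proximity Operator and Its Computation

### 2.1 Problem Definition and Overview

Write $\|\cdot\|$ for $\|\cdot\|_k^{sp}$. Let $\pi$ be a permutation such that the numbers $z_i=|v_{\pi(i)}|$ satisfy $z_1\ge\dots\ge z_N$, and put $z_0=+\infty$ and $z_{N+1}=-\infty$. For $1\le a\le k$ and $a\le l\le N$, define

$$T_{a,l}=\sum_{i=a}^{l}z_i,\qquad D_{a,l}=(l-a+1)+\beta(k-a+1),\qquad t=t_{a,l}=\frac{T_{a,l}}{D_{a,l}}. \tag{3}$$

Call the pair $(a,l)$ *admissible* if

$$\frac{z_a}{1+\beta}\le t\le z_l \tag{4}$$

and

$$z_{l+1}\le t<\frac{z_{a-1}}{1+\beta}. \tag{5}$$

Such a pair defines a vector $w$ by

$$w_{\pi(i)}=\operatorname{sign}(v_{\pi(i)})\,q_i,\qquad
q_i=\begin{cases}\frac{\beta}{1+\beta}z_i, & i<a,\\[2pt] z_i-t, & a\le i\le l,\\[2pt] 0, & i>l.\end{cases} \tag{6}$$

With $a=k-r$, these are Eqs. (6)–(8) of [6], except that we allow $t=z_l$. This lets one statement cover inputs such as $v=0$, for which the strict inequality is impossible and [6] uses a separate convention.

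**Theorem 1.** *Let $v\in\mathbb R^N$, $\beta>0$ and $1\le k\le N$.*

*(i) For every admissible pair, the vector $w$ in (6) is the unique solution of (1).*

*(ii) An admissible pair, with $t<z_l$ if $z_k>0$, exists and can be found by one sort and $O(N)$ further arithmetic operations and comparisons.*

*In particular, the proximity operator for a $d\times n$ matrix is computable in $O(nd\log(nd))$ time, and hence within the bound $O((nd+k)\log(nd))$.*

### 2.2 Pooling Procedure to Solve the Proximity Operator

Start from $a=l=k$. As long as (5) fails, absorb a neighbor that causes the failure.

- **Case 1.** If $z_{l+1}>t$, increase $l$ by one.
- **Case 2.** Otherwise $z_{a-1}/(1+\beta)\le t$, and we decrease $a$ by one.

**Algorithm 1.** Pooling procedure for the *proximity operator*

```
Input: v, β, k.
Initialize: sort |v| into z;  a = l = k;  T = z_k;  D = 1 + β.
While (5) fails for t = T/D
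    If z_{l+1} > t
        l = l + 1;  T = T + z_l;  D = D + 1.
    Else
        a = a − 1;  T = T + z_a;  D = D + 1 + β.
    End If
End While
Output: w given by (6).
```

**Justification.** Theorem 1 follows from two lemmas. All proofs are given in full in the supplementary material below.

Lemma 1 says that (4) never has to be tested.

**Lemma 1.** *Condition (4) holds throughout Algorithm 1. If $z_k>0$, then $t<z_l$ throughout.*

Lemma 2 supplies the inequality that certifies optimality.

**Lemma 2.** *Let $1\le a\le k$ and $s\ge0$. Suppose that $q,y\in\mathbb R^N$ satisfy*

*(a) $y_i=q_i\ge s$ for $i<a$;*

*(b) $q_i,y_i\in[0,s]$ and $y_iq_i=sq_i$ for $i\ge a$;*

*(c) $\sum_{i\ge a}q_i=(k-a+1)s$.*

*Put $M=\big(\sum_{i<a}q_i^2+(k-a+1)s^2\big)^{1/2}$. Then $\|q\|=M$, and*

$$\|x\|^2\ge\|q\|^2+2\langle y,x-q\rangle\qquad\text{for all }x\in\mathbb R^N. \tag{7}$$

## 3 Applications of the Two Lemmas

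This section recovers the remaining statements of [6] about the operator. Neither result is used in the proof of Theorem 1.

### 3.1 Binary Search

The procedure of [6] tries $a=1,\dots,k$ in turn. For each $a$, it finds by bisection an $l$ with

$$z_l>t_{a,l}\ge z_{l+1}, \tag{8}$$

or takes $l=a$ if $z_a=0$. It stops once $z_a\le(1+\beta)t_{a,l}<z_{a-1}$. The following corollary contains Lemmas 1, 2 and 5 of that paper.

**Corollary 1.** *If $z_a>0$, exactly one $l\in\{a,\dots,N\}$ satisfies (8), and for $a\le m\le N$ we have $z_m>t_{a,m}$ if and only if $m\le l$. The procedure just described stops at an admissible pair in $O((N+k)\log N)$ time.*

### 3.2 The Explicit Formula for the Norm

Lai *et al.* also define the norm by a formula from [1]. Lemma 2 proves that this formula agrees with (2), so Theorem 1 holds under either definition.

**Corollary 2.** *Let $x_1\ge\dots\ge x_N\ge0$ and $x_0=+\infty$. There is an $a\in\{1,\dots,k\}$ such that $s=\frac{1}{k-a+1}\sum_{i\ge a}x_i$ satisfies $x_{a-1}>s\ge x_a$. For every such $a$,*

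$$\|x\|^2=\sum_{i<a}x_i^2+\frac{1}{k-a+1}\Big(\sum_{i\ge a}x_i\Big)^2 .$$

## 4 Examples

**Example of Pooling.** Take $z=(20,11,10,9,2)$, $k=3$ and $\beta=1$. Algorithm 1 visits the pairs $(3,3)$, $(3,4)$ and $(2,4)$, with $t=5$, $19/3$ and $6$. It returns

$$q=(10,5,4,3,0)=\tfrac12(10,6,6,0,0)+\tfrac13(10,6,0,6,0)+\tfrac16(10,0,6,6,0).$$

Each of the three sparse vectors has squared length $172$. For the residual $y=z-q=(10,6,6,6,2)$, any three squared entries sum to at most $172$, and $\langle y,q\rangle=172$. The proof of Lemma 2 checks these three facts in general.

**Example of Binary Search.** Corollary 1 assumes that the bisection runs until one candidate remains. Algorithm 3 of [6], as printed, has the loop condition $low<high-1$ and can stop too early. For $z=(1,1)$ and $k=\beta=1$, it returns $l=1$, which gives $w=(\frac12,0)$ and $F=\frac34$. The solution is $(\frac13,\frac13)$, with $F=\frac23$. The loop condition $low<high$, with the usual ceiling for the midpoint, corrects this.

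## 5 Conclusions

The four inequalities that determine the $k$-support proximity operator split into an invariant (4) and a stopping rule (5). Together they make the output an average of $k$-sparse vectors of equal length, each attaining equality in the Cauchy–Schwarz bound for the residual. This proves the theorem of Lai *et al.* for all inputs.

# Supplementary Material

We prove the two lemmas first, then the theorem, and finally the corollaries.

*Proof of Lemma 1.* Initially $a=l=k$ and $t=z_k/(1+\beta)$, so both claims hold. Suppose that they hold before a step, and let $t'$ be the new value of $t$.

In Case 1, $t'=\frac{Dt+z_{l+1}}{D+1}$ is an average, with positive weights, of $t$ and the larger number $z_{l+1}$. Hence

$$\frac{z_a}{1+\beta}\le t<t'<z_{l+1}.$$

In Case 2, $t'=\frac{Dt+z_{a-1}}{D+1+\beta}$ is a weighted average of $t$ and $\frac{z_{a-1}}{1+\beta}\le t$. Hence

$$\frac{z_{a-1}}{1+\beta}\le t'\le t\le z_l,$$

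where the last inequality is strict if $z_k>0$. In both cases the claims hold for the new pair. ■

*Proof of Lemma 2.* The vector $q$ lies in the polytope

$$P=\Big\{p\in\mathbb R^N:\ p_i=q_i\ (i<a),\quad 0\le p_i\le s\ (i\ge a),\quad \sum_{i\ge a}p_i=(k-a+1)s\Big\}.$$

Suppose that $p\in P$ has $0<p_i<s$ for some $i\ge a$. Since the sum is an integer multiple of $s$, the same holds for a second index $j\ge a$. Then $p\pm\varepsilon(e_i-e_j)\in P$ for small $\varepsilon>0$, so $p$ is not a vertex. Every vertex therefore consists of $q_1,\dots,q_{a-1}$, together with $k-a+1$ copies of $s$ and zeros. It is $k$-sparse and has Euclidean length $M$. As $q$ is a convex combination of vertices, $\|q\|\le M$.

By (a) and (b), every set $I$ of at most $k$ indices satisfies

$$\sum_{i\in I}y_i^2\le ks^2+\sum_{i<a}(q_i^2-s^2)=M^2 .$$

By Cauchy–Schwarz, $\langle y,\cdot\rangle\le M$ on the vectors that generate $C_k$, and hence on $C_k$. Thus $\langle y,x\rangle\le M\|x\|$ for all $x$.

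Finally, (a)–(c) give $\langle y,q\rangle=M^2$. So $M^2\le M\|q\|$, which together with $\|q\|\le M$ gives $\|q\|=M$. Therefore

$$\|q\|^2+2\langle y,x-q\rangle\le 2M\|x\|-M^2\le\|x\|^2. \qquad ■$$

## 1 Computation of the Proximity Operator

*Proof of Theorem 1.* (i) Permutations and sign changes of coordinates preserve $C_k$ and the Euclidean norm, so we may assume $v=z$. Put $s=\beta t$ and $y=\beta(z-q)$. Since $z$ is sorted, admissibility gives the following.

| Range | $q_i$ | $y_i$ | Reason |
|---|---|---|---|
| $i<a$ | $\frac{\beta}{1+\beta}z_i>s$ | $q_i$ | (5) |
| $a\le i\le l$ | $z_i-t\in[0,s]$ | $s$ | (4) |
| $i>l$ | $0$ | $\beta z_i\in[0,s]$ | (5) |

By (3), we also have $\sum_{i\ge a}q_i=T_{a,l}-(l-a+1)t=(k-a+1)s$. Lemma 2 therefore applies. Expanding the square and using (7), we obtain for every $x$

$$F(x)-F(q)=\frac\beta2\|x-q\|_2^2+\frac12\Big(\|x\|^2-\|q\|^2-2\langle y,x-q\rangle\Big)\ge\frac\beta2\|x-q\|_2^2 .$$

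So $q$ is the unique minimizer.

(ii) The values of $z_0$ and $z_{N+1}$ keep the interval $[a,l]$ inside $[1,N]$. Each step of Algorithm 1 lengthens it by one at constant cost, so the loop ends after at most $N-1$ steps. At that point (5) holds by the stopping rule. Lemma 1 gives (4), with $t<z_l$ if $z_k>0$. Evaluating (6) takes $O(N)$ more operations. ■

## 2 Proofs of the Corollaries

*Proof of Corollary 1.* The first part condenses the calculation in Lemmas 3 and 4 of [6]. Let $z_a>0$. Put $g(m)=D_{a,m}z_m-T_{a,m}$ for $a\le m\le N$, and $g(N+1)=-\infty$. Then

$$g(a)=\beta(k-a+1)z_a>0,\qquad g(m+1)=D_{a,m}z_{m+1}-T_{a,m}\le g(m).$$

The test $z_m>t_{a,m}$ reads $g(m)>0$, and (8) reads $g(l)>0\ge g(l+1)$. As $g$ is nonincreasing, the first assertion follows. With prefix sums of $z$, each of the at most $k$ bisections costs $O(\log N)$.

Every pair tried satisfies $z_l\ge t\ge z_{l+1}$, including the pair $(a,a)$ when $z_a=0$. So any pair that passes the stopping test is admissible. To see that one does, let $(a,l)$ be the pair found by Algorithm 1. If $z_k>0$, it satisfies (8), so bisection at this $a$ finds it, and it passes. If $z_k=0$, then $0\le t\le z_l\le z_k$ gives $t=0$. Conditions (4) and (5) then give $z_a=0<z_{a-1}$, so $(a,a)$ passes. ■

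*Proof of Corollary 2.* Take the least $a\ge1$ with $\sum_{i\ge a}x_i\ge(k-a+1)x_a$; the value $a=k$ satisfies this inequality. Then $s\ge x_a$. If $a>1$, the failure of the inequality at $a-1$ says that $x_{a-1}>s$, and for $a=1$ this holds by convention. For any $a$ with $x_{a-1}>s\ge x_a$, apply Lemma 2 with $q=x$ and $y_i=\max(x_i,s)$. ■
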